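# Seeing Twice as Deep: The Query Complexity of Predicting BFS and DFS Runtime in Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** To predict the runtime of a search that detects duplicates, one must count distinct nodes, while the classical sampling estimators count paths. We study how many node expansions such a prediction takes. In any graph whose edges can be followed in both directions, with branching factor at most $b$ each way, the number of nodes within depth $r$ can be estimated to relative error $\varepsilon$ with $O(\sqrt r\,b^{r/2}/\varepsilon)$ expansions. No uniformity or mixing is assumed. If all balls of radius $j$ have $O(\beta^j)$ nodes, then $\beta^{r/2+o(r)}$ expansions suffice for fixed $\varepsilon$. The exponent $r/2$ is optimal, even on vertex-transitive graphs. For independent goals with known probabilities by level, the same exponent suffices to predict the expected runtime of breadth-first search (BFS) when level sizes are unimodal, and of depth-first search (DFS) in graded graphs that do not narrow. Two further lower bounds mark the limits. Without access to predecessors, counting nodes takes $2^r/\mathrm{poly}(r)$ expansions at branching factor 2. With edges inside a single level, choosing between BFS and fixed-order DFS can require inspecting a constant fraction of the graph.

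## 1 Introduction

A search through a large state space can fail for lack of time or memory after days of computation. Before starting one, we would like to know:

- How many nodes will it explore?
- Would another search method explore fewer?
- What does it cost to find out?

Everitt and Hutter (2015) addressed the first two questions for *breadth-first search (BFS)* and *depth-first search (DFS)*. They expressed expected runtime through goal probabilities and counts of distinct reachable nodes. They obtained the counts by extrapolating branching factors from a local sample, assuming that the graph is uniform. For DFS in graphs they derived upper and lower estimates.

This paper is about the third question. For trees it goes back to Knuth (1975) and Stockmeyer (1985). Graphs add a difficulty: a random path reveals neither the level of its last node nor how many other paths lead there.

Our main result is that when moves can be undone, this difficulty costs almost nothing in the worst case. At roughly the worst-case price of searching to depth $r/2$, one can accurately count the distinct nodes to depth $r$ (Section 4). Section 5 turns this into runtime predictions for BFS and DFS. Sections 6–8 prove lower bounds, and Section 9 treats A\*. Related work and definitions come first, in Sections 2 and 3.

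### 1.1 Informal Overview of Results

The predictor runs BFS to half the depth and stores the nodes in a table. It then repeats a simple experiment. From a random table node, it walks randomly forward. From the node reached, it makes random backward walks until one lands in the table.

A node with many paths from the table is reached often, but needs few backward walks. The two effects cancel exactly, so every node contributes equally to the expected number of backward walks. The duration of the experiment therefore measures the number of distinct nodes.

With ordinary walks, the cost is governed by the *local* branching factor, the number of moves per node. With longer hops it is governed by the *global* branching factor, the growth rate of the number of distinct nodes, which may be much smaller. On any fixed vertex-transitive graph of exponential growth, a BFS of $N$ nodes is predicted at cost $N^{1/2+o(1)}$.

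DFS can be handled when every edge leads one level down and the graph does not narrow. The nodes that DFS has seen at a given moment are then essentially the descendants of a short list of nodes. We can count them without simulating the search, and so identify the faster of BFS and DFS up to a factor $1+\varepsilon$.

The lower bounds give three limits. The square root cannot be improved, even if all nodes look alike. The saving disappears if predecessors cannot be generated. For DFS it also disappears if edges may join nodes on the same level.

## 2 Wider Aim and Literature Review

### 2.1 Wider Aim

Algorithm selection (Rice, 1976) is worthwhile only when choosing is cheaper than solving. Running BFS and DFS side by side already comes within a factor 2 of the better one. A theory of selection should therefore put a price on the features it uses, and identify the problems where cheap features cannot exist.

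### 2.2 Literature Review

**Tree size.** Knuth (1975) estimated tree size from random paths, and Chen (1992) reduced the variance by stratification. Stockmeyer (1985) showed that polynomially many probes do not suffice in general. Korf et al. (2001) and Zahavi et al. (2010) predict the size of IDA\* search trees. These methods count a node once for every path to it.

**Graph size.** Pitt (1987) extended Knuth's estimator to acyclic graphs. Lelis et al. (2014) combine stratified sampling with sampled duplicate detection to predict BFS and A\*. Their aim is the closest to ours, but we know of no worst-case guarantee for their method at a cost below that of the search.

Cohen (1997) estimates neighbourhood sizes in time near-linear in the graph, and Amossen et al. (2010) treat two-step reachability. Kanade et al. (2017) estimate the size of a whole graph from local queries, and prove a linear lower bound for directed graphs. A bound linear in the number of nodes holds already for trees. We measure cost against depth and branching factor, and this is what exposes the value of predecessors.

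**Average-case comparisons.** After Everitt and Hutter (2015), expected runtimes have been derived for BFS and DFS in random ordered trees (Dimitrov et al., 2024), for restarting random walks (Platnick et al., 2025), and for greedy best-first search (Asai, 2026). These analyses take a model of the search space as given.

### 2.3 Our Contribution

Our estimator is the self-adjusting coverage algorithm of Karp, Luby and Madras (1989), applied to the split used in bidirectional search (Pohl, 1971). What we add is the resulting guarantee for graph search, its extensions to the global branching factor and to DFS, and the lower bounds. Earlier ideas used in the lower bounds are credited where they appear.

## 3 Preliminaries

**Graphs.** Graphs are directed, simple and locally finite, with a start node $v_0$. An undirected graph has each edge in both directions. The *level* of $v$ is $\mathrm{level}(v)=\mathrm{dist}(v_0,v)$. Let $n_k$ be the number of nodes on level $k$, and $B_r$ the set of nodes on levels $0,\dots,r$.

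**Definition 1 (Branching bounds).** A graph has *local branching at most $b$*, for an integer $b\ge2$, if all in-degrees and out-degrees are at most $b$, or if it is undirected with degrees at most $b+1$. It has *global branching at most $\beta>1$*, with constant $C$, if for all $v$ and $j$ at most $C\beta^j$ nodes $w$ satisfy $\mathrm{dist}(v,w)\le j$, and at most $C\beta^j$ satisfy $\mathrm{dist}(w,v)\le j$.

The predictor knows the relevant bound. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $b$, $\beta$ and $C$.

**Queries.** A *forward query* returns the ordered list of successors of a node, and a *backward query* the list of its predecessors. A predictor may query $v_0$ and any node returned earlier. Node names can be compared but carry no other information. The graph is *reversible* if both kinds of query are available, as they are in every undirected graph.

Estimates must be correct with probability at least $2/3$. The median of $O(\log(1/\eta))$ repetitions is then correct with probability at least $1-\eta$. We count queries, but our algorithms also run in time within a factor polynomial in the depth and $1/\varepsilon$ of the stated bounds.

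**Search methods.** Fix a depth $D$. BFS explores $B_D$ level by level. DFS means depth-bounded *graph* search. It marks each node it enters, and recursively enters the unmarked successors in list order, unless its current path already has $D$ edges.

**Goals.** Following Everitt and Hutter (2015), each node on level $k$ is independently a goal with a known probability $p_k$. Suppose that a method explores $w_1,\dots,w_n$ when there are no goals. Its runtime is the index of the first goal in this list, or $n+1$ if there is none. Put $\lambda_k=-\ln(1-p_k)\in[0,\infty]$, with $\infty\cdot0=0$. The expected runtime is
$$
t=\sum_{i=0}^n e^{-H_i},\qquad H_i=\sum_{j\le i}\lambda_{\mathrm{level}(w_j)}. \tag{1}
$$
We write $t^{\mathrm{BFS}}$ and $t^{\mathrm{DFS}}$ for the two methods. The predictor is given $\mathbf p=[p_0,\dots,p_D]$ and query access to the graph. Either branching bound supplies a known number $\bar n=e^{O(D)}$ with $\bar n\ge|B_D|+1$.

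## 4 Counting Distinct Nodes

### 4.1 Links

The walks of the overview can be replaced by any connections that can be sampled from both ends.

**Definition 2 (Link system).** A *link system of span $s$ and size $M$* is a set of *links*, each with a tail, a head and a length, such that:

1. The length of a link is the length of some walk from its tail to its head.
2. If $\mathrm{dist}(u,v)\le s$, some link from $u$ to $v$ has length $\mathrm{dist}(u,v)$.
3. A *forward draw* at $u$ returns each link with tail $u$ with probability exactly $1/M$, and otherwise nothing. A *backward draw* at $v$ does the same for links with head $v$.

We use three link systems.

**Walks.** Under local branching at most $b$, the links are the walks of length at most $s$. In the undirected case we take only non-backtracking walks, those that never reverse their last step. From either end, such a walk is specified by one of $M\le3b^s$ sequences of list positions. A draw follows a uniformly random sequence, and fails if a position does not exist. It costs at most $s$ queries.

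**Hops.** Let $\ell=\lceil\sqrt s\,\rceil$ and $a=\lceil s/\ell\rceil$, with $a=0$ if $s=0$. Let the integer $W$ bound the size of all forward and backward balls of radius $\ell$. The links are the sequences $x_0,\dots,x_a$ with $\mathrm{dist}(x_{i-1},x_i)\le\ell$. The length of a link is the sum of these distances. Cutting a shortest path into $a$ pieces, possibly empty, gives property 2.

To make one hop, list the ball around the current node by BFS, pick a uniform index in $\{1,\dots,W\}$, and fail if the list is too short. Thus $M=W^a$, and a draw costs at most $aW$ queries. Under global branching at most $\beta$, take $W=\lfloor C\beta^\ell\rfloor$. Then
$$
M\le C^a\beta^{s+\ell}=\beta^se^{O(\sqrt s)},\qquad aW=e^{O(\sqrt s)}.
$$

**Symmetries.** Call an undirected graph *explicitly symmetric with $\kappa$ types* if we are given nodes $z_1,\dots,z_\kappa$ and, for every node $u$, an automorphism taking a known $z_i$ to $u$. Evaluating it counts as one query. Cayley graphs with a known group operation have one type. The sliding-tile puzzle has one type for each blank position, since renaming tiles is an automorphism.

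Here the links are the pairs at distance at most $s$. Store the balls of radius $s$ around the $z_i$, and let $M$ be the largest of their sizes. A draw at $u$ picks a uniform index in $\{1,\dots,M\}$ and applies the automorphism to that entry of the appropriate ball, if the entry exists.

### 4.2 The Estimator

Let $A$ be a stored non-empty set of nodes. Suppose that some links with tail in $A$ are declared *valid*, by a test that needs no further queries. Let $U$ be the set of heads of valid links.

```
Algorithm 1: One trial
  u ← uniformly random node of A
  e ← forward draw at u
  if e is a valid link then
      repeat  e' ← backward draw at the head of e
      until   e' is a valid link
```

The next lemma is the argument of Karp, Luby and Madras (1989) in the form we need.

**Lemma 3 (Counting heads).** For $0<\varepsilon\le1$, $|U|$ can be estimated to within $\pm\varepsilon(|A|+|U|)$ using $O(M/\varepsilon^2)$ draws. If $|U|\ge|A|$, an exactly uniform element of $U$ can be generated with at most $2M$ draws in expectation.

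*Proof.* For $v\in U$, let $m(v)\in[1,M]$ be the number of valid links with head $v$. A trial reaches $v$ by a valid link with probability $m(v)/(|A|M)$. It then makes a geometric number of backward draws, with mean $M/m(v)$ and second moment at most $2M^2/m(v)^2$. The total number $Y$ of draws in a trial therefore satisfies
$$
\mu:=\mathbb E[Y]=1+\frac{|U|}{|A|}\le2M,\qquad
\mathrm{Var}(Y)\le\sum_{v\in U}\frac{2M}{|A|\,m(v)}\le2M\mu .
$$

Run trials until $Q=\lceil1000M/\varepsilon^2\rceil$ draws have been made, and let $N$ be the number of completed trials. Then $N\ge i$ exactly when $Y_1+\dots+Y_i\le Q$. Put
$$
i_-=\lceil Q/((1+\varepsilon)\mu)\rceil,\qquad i_+=\lceil(1+\varepsilon)Q/\mu\rceil .
$$
We have $i_-\mu\le(1-\varepsilon/3)Q$ and $(1+\varepsilon)Q\le i_+\mu\le3Q$. Both corresponding sums have variance at most $6MQ$. By Chebyshev's inequality, $i_-\le N<i_+$ except with probability $108M/(\varepsilon^2Q)<1/3$. In that case $|Q/N-\mu|\le\varepsilon\mu$, so $|A|(Q/N-1)$ is the required estimate.

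For sampling, repeat trials until one ends with $e'=e$, and output the head. Given the head $v$, the link $e'$ is uniform among $m(v)$ links. So each trial outputs each $v\in U$ with probability $1/(|A|M)$. By Wald's identity, the expected number of draws is $\mu|A|M/|U|\le2M$. ∎

### 4.3 Main Result

**Theorem 4 (Square-root prediction).** Let the graph be reversible, $r\ge1$ and $0<\varepsilon\le1$. Then $|B_r|$ can be estimated to relative error $\varepsilon$ with

- (a) $O(\sqrt r\,b^{r/2}/\varepsilon)$ queries, if the local branching is at most $b$;
- (b) $\beta^{r/2}e^{O(\sqrt r)}/\varepsilon^2$ queries, if the global branching is at most $\beta$;
- (c) $O((\kappa+\varepsilon^{-2})V)$ queries, if the graph is explicitly symmetric with $\kappa$ types and its largest ball of radius $\lceil r/2\rceil$ has $V$ nodes.

An exactly uniform node of $B_r$ can be generated at the same expected cost.

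*Proof.* For some $j\le r$, compute $A=B_j$ and its levels by BFS, and take a link system of span $r-j$. Declare a link valid if its tail $u$ is in $A$ and its length is at most $r-\mathrm{level}(u)$.

The head of a valid link lies in $B_r$. Conversely, let $v\in B_r$, and let $u$ be the node on level $\min\{j,\mathrm{level}(v)\}$ of a shortest path to $v$. Property 2 gives a valid link from $u$ to $v$. Hence $U=B_r\supseteq A$. Lemma 3 with $\varepsilon/2$ now gives both the estimate and the sample.

For (b) and (c), take $j=\lceil r/2\rceil$ and use hops and symmetries, respectively. For (a), use walks, at a total cost of $O(b^j+rb^{r-j}/\varepsilon^2)$. Choose the least $j$ with $b^j\ge\sqrt r\,b^{r/2}/\varepsilon$. If this exceeds $r$, run BFS to depth $r$ instead. ∎

The saving is relative to the bounds $b^r$ and $\beta^r$. If $B_r$ is very small, BFS is cheaper, and the two can be run in parallel. In the following case the saving is relative to the actual search.

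**Corollary 5 (Uniform graphs).** Fix $\varepsilon$. There is one predictor that, on every undirected vertex-transitive graph of exponential growth, estimates $|B_r|$ to relative error $\varepsilon$ with $|B_r|^{1/2+o(1)}$ queries as $r\to\infty$. It needs no branching bound and no automorphisms. The $o(1)$ depends on the graph.

*Proof.* Ball sizes are submultiplicative, so $|B_j|=\beta^{j+o(j)}$ for some $\beta>1$. Use hops with $W=|B_\ell|$, found by BFS. The table size and $M$ are $\beta^{r/2+o(r)}$, and a draw costs $\beta^{o(r)}$. ∎

## 5 Expected Runtime

**The model.** In this section the graph is reversible and satisfies one of the bounds in Definition 1. Write $\Psi=b^{D/2}$ in the local case and $\Psi=\beta^{D/2}e^{O(\sqrt D)}$ in the global case. The vector $\mathbf p$ is arbitrary. In the proofs we may assume $\varepsilon\le1/10$ and aim for error $O(\varepsilon)$.

### 5.1 BFS Analysis

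Level sizes are differences of ball sizes, so very small levels cannot be estimated accurately. This does no harm if level sizes first rise and then fall.

**Theorem 6 (BFS runtime).** If $n_0,\dots,n_D$ is unimodal, then $t^{\mathrm{BFS}}$ can be estimated to relative error $\varepsilon$ with $\Psi\cdot\mathrm{poly}(D/\varepsilon)$ queries.

*Proof.* Put $z=2\ln(2\bar n/\varepsilon)$, $\delta=\varepsilon/z$ and $\gamma=\varepsilon/(D+1)$. By Theorem 4, obtain estimates $\hat B_k$ of all $|B_k|$ with relative error $\delta\gamma/10$. Let $x_k=\hat B_k-\hat B_{k-1}$, where $\hat B_{-1}=0$. Then $|x_k-n_k|\le\delta\gamma|B_k|/5$. Let $J\ge1$ be the first $k$ with $x_k<2\gamma\hat B_k$, or $D+1$ if there is none.

If $J\le D$, then $n_J\le3\gamma|B_J|<|B_J|/(D+1)$, so some earlier level is larger. By unimodality, levels $J,\dots,D$ hold at most $3\varepsilon|B_J|\le4\varepsilon|B_{J-1}|$ nodes. The terms of (1) are non-increasing, so dropping these levels changes $t^{\mathrm{BFS}}$ by a fraction at most $4\varepsilon$. What remains is
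$$
1+\sum_{k<J}\exp\Big(-\sum_{i<k}\lambda_in_i\Big)\,\phi_k(n_k),\qquad
\phi_k(x)=\frac{1-p_k}{p_k}\big(1-(1-p_k)^x\big),
$$
where $\phi_k(x)=x$ if $p_k=0$. Output this expression with $x_k$ in place of $n_k$.

For $k<J$ we have $n_k\ge\gamma|B_k|$, so $x_k=(1\pm\delta)n_k$. Since $\phi_k$ is concave, non-decreasing and zero at zero, $\phi_k(x_k)=(1\pm\delta)\phi_k(n_k)$. A term with $\sum_{i<k}\lambda_in_i\le z$ therefore changes by a factor $(1\pm\delta)e^{\pm\varepsilon}$. The other terms total at most $2\bar ne^{-z/2}=\varepsilon$, both before and after the substitution. The whole expression is at least 1, so the relative error is $O(\varepsilon)$. ∎

### 5.2 DFS Analysis

Call a graph *graded* if every edge leaving level $k$ ends on level $k+1$. Call it *non-narrowing* if, for $k<D$, every set of nodes on level $k$ has at least as many successors on level $k+1$ as it has members. By counting edges, this holds whenever each node on level $k$ has at least one child, and at least as many children as any node on level $k+1$ has parents.

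**Theorem 7 (DFS runtime).** If the graph is graded and non-narrowing, then $t^{\mathrm{DFS}}$ can be estimated to relative error $\varepsilon$ with $\Psi\cdot\mathrm{poly}(D/\varepsilon)$ queries.

The proof inspects the state of DFS at selected moments. We first describe these states.

**Sets of nodes.** Out-degrees are bounded by a known constant $d$. A path from $v_0$ is described by its *word* of list positions. Order all words of length at most $D$ over $\{1,\dots,d\}$ lexicographically, with prefixes first. Let $E(\omega)$ be the set of endpoints of paths whose word is at most $\omega$, and let $m_k(\omega)$ count those on level $k$.

DFS follows paths in this order, and skips a path and its extensions when its endpoint is marked. In a graded graph, a marked endpoint was reached by an earlier path of the same length. So every skipped path has an earlier path with the same endpoint, and each node is entered by its least path. Thus $E(\omega)$ is an initial segment of the DFS order. It gains at most one node from each word to the next.

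**Lemma 8 (State of DFS).** In a graded non-narrowing graph, $m_k(\omega)$ can be estimated to relative error $\delta$ with $\Psi\cdot\mathrm{poly}(D/\delta)$ queries, for any given $\omega$ and $k\le D$.

*Proof.* Follow $\omega$ from $v_0$ for as long as possible, and call the resulting path the *spine*. A *left sibling* is a successor of a spine node that is listed before the position prescribed by the next letter of $\omega$. There are at most $dD$ of them. The set $E(\omega)$ consists of the spine, the left siblings, and their descendants down to level $D$. Below, a node counts as its own descendant.

Let $j=\lceil k/2\rceil$. Let $A$ be the set of level-$j$ descendants of left siblings. Let $F$ contain the spine node on level $k$, if any, and the level-$k$ descendants of left siblings on levels greater than $j$. Both sets can be listed with $O(D\Psi)$ queries. If $A$ is empty, then $m_k(\omega)=|F|$.

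Otherwise take links of span $k-j$. Declare a link valid if its tail is in $A$, its length is $k-j$, and its head is not in $F$. As the graph is graded, $m_k(\omega)=|U|+|F|$. As it is non-narrowing, $|A|\le m_k(\omega)$. Lemma 3 with error parameter $\delta/2$ finishes the proof. ∎

*Proof of Theorem 7.* Let $\tau(z)$ be the number of $i\in\{0,\dots,n\}$ with $H_i\le z$. It is non-decreasing and lies in $[1,\bar n]$. By (1),
$$
t^{\mathrm{DFS}}=\int_0^\infty e^{-z}\tau(z)\,dz .
$$
Put $I=\lceil\varepsilon^{-1}\ln(\bar n/\varepsilon)\rceil$ and $\delta=1/(I+3)$. For any word, Lemma 8 estimates both
$$
|E(\omega)|=\sum_km_k(\omega)\qquad\text{and}\qquad H_{|E(\omega)|}=\sum_k\lambda_km_k(\omega)
$$
to relative error $\delta$. Call the second estimate $\hat H(\omega)$. Add an artificial first word with $E=\emptyset$ and $\hat H=0$, and an artificial last word with $\hat H=\infty$.

For each $0\le i<I$, bisection finds consecutive words $\omega_i,\omega_i'$ with
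$$
\hat H(\omega_i)\le(i+2)\varepsilon<\hat H(\omega_i').
$$
This takes $O(D)$ steps and does not require $\hat H$ to be monotone. There are $O(ID^2)$ calls to Lemma 8 in all, so by repetition we may assume that all are correct. The true value is then at most $(i+3)\varepsilon$ at $\omega_i$, and more than $(i+1)\varepsilon$ at $\omega_i'$. Hence
$$
\tau((i+1)\varepsilon)\le1+|E(\omega_i)|\le\tau((i+3)\varepsilon).
$$
The left inequality also holds if $\omega_i'$ is the artificial word, since then $|E(\omega_i)|=n$.

For $z\in[i\varepsilon,(i+1)\varepsilon]$, the middle quantity thus lies between $\tau(z)$ and $\tau(z+3\varepsilon)$. Integrating gives
$$
t^{\mathrm{DFS}}-\bar ne^{-I\varepsilon}\le\sum_{i<I}\big(e^{-i\varepsilon}-e^{-(i+1)\varepsilon}\big)\big(1+|E(\omega_i)|\big)\le e^{3\varepsilon}t^{\mathrm{DFS}}.
$$
Here $\bar ne^{-I\varepsilon}\le\varepsilon\le\varepsilon t^{\mathrm{DFS}}$. Output the sum, using the estimates of $|E(\omega_i)|$. ∎

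Level sizes in a non-narrowing graph are non-decreasing, so Theorems 6 and 7 apply together.

**Corollary 9 (Algorithm selection).** In a reversible, graded, non-narrowing graph, $\Psi\cdot\mathrm{poly}(D/\varepsilon)$ queries suffice to choose one of BFS and DFS with expected runtime at most $(1+\varepsilon)\min\{t^{\mathrm{BFS}},t^{\mathrm{DFS}}\}$.

## 6 Optimality of the Square Root

An estimate of $N$ is *within a factor $\alpha$* if it lies in $[N/\alpha,\alpha N]$.

### 6.1 Trees

The first bound refines the hidden-subtree argument of Stockmeyer (1985). It shows that Theorem 4(a) is optimal up to the factor $\sqrt r$.

**Proposition 10 (Lower bound for trees).** For $4b^{1-r/2}\le\varepsilon\le1/100$, estimating $|B_r|$ to relative error $\varepsilon$ in reversible trees of local branching at most $b$ requires $\Omega(b^{r/2}/\varepsilon)$ queries.

*Proof.* Let $n=b^j$ be the largest power of $b$ not exceeding $b^{r/2}/\varepsilon$. Put $\nu=\varepsilon^{-2}$ and $\theta=\nu/n\le1/4$. Start with a complete tree of depth $j<r$. Below each leaf, independently, attach a complete tree reaching level $r$. Do so with probability $\theta$ in one case and $(1+20\varepsilon)\theta$ in the other. Each attachment adds $w\ge b^r/n\ge n/\nu$ nodes, so the top tree has $a\le2n\le2\nu w$ nodes.

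By Chebyshev's inequality, $|B_r|\le a+(1+5\varepsilon)\nu w$ in the first case and $|B_r|\ge a+(1+15\varepsilon)\nu w$ in the second, each with probability at least $0.95$. An estimate with relative error $\varepsilon$ separates these ranges.

A query reveals at most one new coin, and the two laws of a coin have relative entropy $O(\varepsilon^2\theta)=O(1/n)$. The chain rule and Pinsker's inequality give the bound $\Omega(n)$. ∎

The exponent in Theorems 6 and 7 is optimal too. Take $\mathbf p=\mathbf 0$, so that both runtimes equal $|B_D|+1$. Take the largest $j$ with $10(D+2)b^{2j}\le b^D$, and extend each leaf of a complete tree of depth $j$ by a path to level $D$. Replacing one random path by a complete tree multiplies the size by at least 10. With edges directed downward, both graphs are graded and non-narrowing, and telling them apart takes $\Omega(b^j)=\Omega(b^{D/2}/\sqrt D)$ queries.

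### 6.2 Uniform Graphs

These trees are hard because they are irregular. In a regular graph the number of non-backtracking walks is known exactly. Duplicates alone still force the same exponent.

**Theorem 11 (Lower bound for uniform graphs).** Fix $\alpha\ge1$. Estimating $|B_r|$ within a factor $\alpha$ on all undirected 6-regular vertex-transitive graphs, with arbitrarily ordered neighbour lists, requires $5^{r/2-o(r)}$ queries.

We use the graphs of Lubotzky, Phillips and Sarnak (1988). For every large prime $P\equiv13\pmod{20}$, they construct a connected bipartite 6-regular Cayley graph $X$ on $n=P(P^2-1)$ nodes with two properties:

- Its eigenvalues other than $\pm6$ lie in $[-2\sqrt5,2\sqrt5]$.
- The non-backtracking walks of length $i\ge1$ from a given node to itself correspond injectively to integer solutions of
$$
x_0^2+4P^2(x_1^2+x_2^2+x_3^2)=5^i,\qquad(x_1,x_2,x_3)\ne0. \tag{2}
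$$

Our count of these solutions follows Davidoff, Sarnak and Valette (2003).

*Proof.* By the prime number theorem for arithmetic progressions, choose $P$ with $n=\Theta(5^r)$ and $\alpha^2n<5^r$. The predictor must then distinguish $X$ from the infinite 6-regular tree $T$.

Let $\rho_i$ be the probability that a uniform non-backtracking walk of length $i$ in $X$ ends where it began. We claim that $\rho_i\le n^{-1+o(1)}$, uniformly in $i\ge1$. For odd $i$ it is zero.

The matrix counting non-backtracking walks of length $i$ is a polynomial in the adjacency matrix. By its standard expression in Chebyshev polynomials, this polynomial has modulus $6\cdot5^{i-1}$ at $\pm6$, and at most $2(i+1)5^{i/2}$ on $[-2\sqrt5,2\sqrt5]$. Taking the trace gives $\rho_i\le2/n+2(i+1)5^{-i/2}$. This proves the claim when $5^i\ge P^6$.

For even $i$ with $5^i<P^6$, equation (2) forces $x_0\equiv\pm5^{i/2}\pmod{P^2}$ and $|x_0|<5^{i/2}$. That leaves at most $4\cdot5^{i/2}/P^2$ values of $x_0$. For each there are $O(5^{i/2}/P)$ values of $x_1$, and then $P^{o(1)}$ pairs $(x_2,x_3)$ by the divisor bound. So $\rho_i\le P^{-3+o(1)}$, as claimed.

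Order all neighbour lists uniformly at random, and start $X$ at a random node. A run with $q$ queries on $T$ names a set $F$ of at most $6q+1$ nodes. Independently, build a covering map $\pi:T\to X$ by sending the root to a uniform node and extending outward by uniform bijections of the unassigned neighbours. It sends each path of $T$ to a uniform non-backtracking walk. Hence $\pi$ is injective on $F$ except with probability $(6q+1)^2n^{-1+o(1)}$.

Until two named nodes collide, $\pi$ carries each newly returned list to a uniformly ordered list of $X$. This couples the runs on $T$ and $X$ so that they agree whenever $\pi$ is injective on $F$. Distinguishing them therefore needs $q\ge n^{1/2-o(1)}$. ∎

**Discussion.** Everitt and Hutter assume that the global branching factor seen near the start persists at larger depths. By Theorem 11, checking this assumption can cost as much as our predictor, up to lower-order factors, even when all nodes are known to be alike.

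## 7 Graphs without Predecessors

We now allow forward queries only.

**Theorem 12 (Forward queries).** The following hold for all sufficiently large $r$.

- (a) For $\alpha\ge1$, estimating $|B_r|$ within a factor $\alpha$ in graded graphs with in-degrees and out-degrees at most 2 requires at least $\lfloor2^r/(16\alpha^6r^{12})\rfloor$ forward queries.
- (b) There is a $\Delta=2^{O(\sqrt{r\log r})}$ with the following property. For any $1\le q\le2^r$, no predictor with $q$ forward queries distinguishes $|B_r|\le q\Delta$ from $|B_r|\ge2^r/\Delta$ in graded graphs with out-degrees at most 2 and unrestricted in-degrees.

With backward queries, the graphs in (a) need only $O(\sqrt r\,2^{r/2})$ queries. Part (b) says that a forward sample of any size leaves open whether the search is almost over or will fill almost the whole binary tree.

The proof uses moment matching, as developed for support size estimation by Raskhodnikova et al. (2009), Valiant and Valiant (2011), and Wu and Yang (2019). A *source* assigns probabilities to finitely many *atoms*, and the remaining probability is its *fresh mass*. A sample from it is either an atom or an entirely new symbol. The *pattern* of a sequence of samples records which of them are equal.

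**Lemma 13 (Indistinguishable sources).** For large $r$ and $r^3\le q\le2^r$, there are random sources $\pi_0,\pi_1$ such that:

1. Each has at most $8qr^2$ atoms, all of probability at most $1/(2q)$.
2. The fresh mass is $0$ for $\pi_0$ and at least $1/(2\sqrt r)$ for $\pi_1$.
3. The patterns of $q$ independent samples, averaged over the source, have total variation distance $O(r^{-3})$.

*Proof.* Let $J+r$ be binomial with parameters $2r$ and $1/2$. Let $\nu_0$ and $\nu_1$ be the laws of $(J/r)^2$ given that $J$ is odd and even, respectively. Alternating binomial sums annihilate polynomials of degree below $2r$, so the two laws share all moments of order below $r$. Their non-zero values lie in $[r^{-2},1]$. Also $\nu_0(0)=0$ and $\nu_1(0)=2\binom{2r}r4^{-r}\ge1/\sqrt r$.

Put $\Lambda=4q$, and let $\nu$ be either law. For each $x>0$ in its support, independently create a Poisson number of atoms of weight $x$, with mean $\Lambda\nu(x)/x$. Add fresh weight $\Lambda\nu(0)$. Dividing by the total weight $S$ gives a source.

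Now observe each atom of weight $x$ a Poisson($x$) number of times, along with Poisson($\Lambda\nu(0)$) new symbols. For $i\ge1$, the numbers of symbols seen exactly $i$ times are independent Poisson variables with means
$$
\Lambda\,\mathbb E_{x\sim\nu}\big[x^{i-1}e^{-x}\big]/i!\,.
$$
The total variation distance between two Poisson laws is at most the difference of their means. Expanding $e^{-x}$ and cancelling the shared moments bounds the distance between the two sequences of counts by
$$
\Lambda\sum_{s\ge r}\frac{2^s}{s!}=\frac{2^{O(r)}}{r!}.
$$
In random order, the observations are a Poisson($S$) number of independent samples from the source. The law of their pattern is determined by the counts.

Both $S$ and the number of observations have mean $\Lambda$ and variance at most $2\Lambda$. The number of atoms is Poisson with mean at most $\Lambda r^2$. So, except with probability $O(1/q)$, there are at least $q$ observations, there are at most $2\Lambda r^2$ atoms, and $\Lambda/2\le S\le2\Lambda$. Conditioning the sources on the last two events gives all three claims. ∎

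*Proof of Theorem 12.* (a) Let $R=2^a$ be the least power of two that is at least $\alpha^2r^3$. Put $n=2^{r-1}/R^2$ and $q=n/R$, so that $q>2^r/(16\alpha^6r^9)$. If $q<r^3$, the claimed bound is zero.

Otherwise, take a complete binary tree with $n$ leaves, and let each leaf sample a symbol from one source of Lemma 13. Give each sampled symbol a binary tree of depth $a$ directed towards its root, and let that root start an outward binary tree of depth $a$. Join the leaves holding this symbol to distinct, uniformly random entry nodes among the $R$ of the inward tree. Delete unreachable nodes. The last level is $r$.

An atom is sampled at most $R/2$ times in expectation. By a Chernoff bound, some symbol runs out of entries with probability at most $8qr^2e^{-R/6}=o(1)$.

With $\pi_0$, the graph has at most $n(a+3)+2R\cdot8qr^2\le17nr^2$ nodes. With $\pi_1$, at least $n/(4\sqrt r)$ samples are new with probability $1-o(1)$. The graph then has at least $nR/(4\sqrt r)>17\alpha^2nr^2$ nodes. So the predictor must distinguish the sources.

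Reveal the graph as it is queried. A newly queried leaf takes the next sample and a uniformly random unused entry of that symbol. Unless entries run out, the answers to $q$ queries can thus be simulated from the pattern of $q$ samples. By Lemma 13, they do not distinguish the sources.

(b) Increase $q$ to $r^3$ if necessary, and let $\ell=\lceil\sqrt{r\log_2r}\,\rceil$. Build $\lfloor r/\ell\rfloor$ stages with independent sources, all distributed as $\pi_0$ or all as $\pi_1$. The only *hub* of the first stage is $v_0$. Each hub of a stage starts its own binary tree of depth $\ell-1$. Each leaf of that tree has one edge, to a symbol sampled from the source of the stage. These symbols are the hubs of the next stage.

With $\pi_0$, there are at most $(r+1)\,8qr^2\,2^\ell$ nodes. With $\pi_1$, Chebyshev's inequality shows that a stage multiplies the number of hubs by at least $2^\ell/(8\sqrt r)$, except with probability $O(\sqrt r\,2^{-\ell})$. So with probability $1-o(1)$ there are $2^{r-O(\sqrt{r\log r})}$ nodes.

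Whichever new leaf is queried in a stage, the answer is the next sample from that stage's source. The answers to $q$ queries are therefore determined by at most $r$ independent patterns. Their laws in the two cases are at distance $O(r^{-2})$. ∎

## 8 DFS with Sideward Edges

Everitt and Hutter observed that depth-bounded DFS can block itself by first reaching a node along a path that is too long. We show that such blocking makes DFS unpredictable even when all level sizes are known. The construction makes DFS compute a greedy independent set. Both DFS and this greedy rule are known to be inherently sequential in the sense of P-completeness (Reif, 1985; Cook, 1985).

**Theorem 14 (Selection in ungraded graphs).** Fix $\alpha>1$. For every large $D$ there are a vector $\mathbf p$ and a family of undirected graphs such that:

1. Each graph is a complete binary tree of depth $D$ with extra edges inside level $D-1$. It is non-narrowing and has global branching at most 2, with a constant depending only on $\alpha$.
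2. In each graph, one of $t^{\mathrm{BFS}}$ and $t^{\mathrm{DFS}}$ is at least $\alpha$ times the other.
3. Deciding which is smaller requires $\Omega_\alpha(2^D)$ queries.

*Proof.* Let $K\ge(384\alpha)^2$ be a fixed power of 4. Put $m=2^D/K^2$ and $L=m/K$, and define $g$ by $2^g=m\sqrt K$. Let $p_D=1/m$ and $p_g=K/2^g$, and let all other goal probabilities be zero. Level $g$ has no goal with probability at most $e^{-K}$, so
$$
m\sqrt K\le t^{\mathrm{BFS}}\le2^{g+1}+e^{-K}2^{D+1}\le3m\sqrt K. \tag{3}
$$

*Construction.* List left children before right children. Let $u_1,u_2,\dots$ be level $D-1$ from left to right. Split its first $2L+2$ nodes into consecutive pairs, numbered $0,\dots,L$. Join $u_1$ to $u_2$. Join pair $i-1$ to pair $i$ by the straight or the crossed matching, according to a bit $x_i$.

Split the rest of the level into blocks of one *hub* followed by $K$ *spokes*; the last block may be shorter. Join each hub to its spokes and to the node just before it.

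*Behaviour of DFS.* Call $u_i$ *live* if DFS enters it from its parent. Otherwise it is entered by a path of length $D$, and its children are never explored. Thus $u_i$ is live exactly when it has no live neighbour $u_j$ with $j<i$.

Each pair has exactly one live node, and the parity of $x_1+\dots+x_L$ decides whether $u_{2L+2}$ is live. If it is, all spokes are live and no hubs are. If it is not, all hubs are live and no spokes are.

By the time the parent of $u_i$ has finished with $u_i$, DFS has explored between $i$ and $4i+D+K$ nodes. Those on level $D$ are exactly the children of the live nodes among $u_1,\dots,u_i$.

If the spokes are live, there are at least $i-1$ such children. The index $i$ at which the search ends then has mean at most $m+1$. So $t^{\mathrm{DFS}}\le5m$ for large $D$.

If the hubs are live, take $i=Km/2=2^{D-1}/K$. At most $L+m/2+2\le m$ of $u_1,\dots,u_i$ are live. By then DFS has explored at most $2m$ nodes on level $D$, and $2^g/K$ nodes on level $g$. Since $(1-1/y)^y\ge1/4$ for $y\ge2$, it has found no goal with probability at least $1/64$. So $t^{\mathrm{DFS}}\ge Km/128$. With (3), this proves claim 2.

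*Queries.* Choose the bits uniformly. A query reveals at most two of them, even if the position of every node is disclosed. After fewer than $L/2=2^{D-1}/K^3$ queries, their parity is still uniform. This proves claim 3.

*Growth.* The extra edges change no levels, so the graph is non-narrowing. Place level $k$ at the midpoints of $2^k$ equal subintervals of $[0,1]$. An edge with both ends on levels at least $k$ has horizontal extent at most $K2^{-k}$.

Consider a path of length at most $j$ from $v$ whose smallest level is $k$ and whose last level is $k+j-i$. It has $j-i$ downward edges of total extent at most $2^{-k}$, and at most $i$ other edges. Given $i$, there are at most $i+1$ values of $k$, and for each there are $O((i+1)K2^{j-i})$ possible endpoints. Summing over $0\le i\le j$ gives $O(K2^j)$. ∎

**Discussion.** Swapping the siblings in suitable pairs shows that all graphs in the family are isomorphic. They differ only in the order of their neighbour lists, so no feature of the unordered graph determines the winner. The theorem concerns DFS with the given order. It makes no claim about the average over random orders.

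## 9 Heuristic Search and Goal Counts

Changing the validity test lets the estimator count other sets. Let $h\ge0$ be a consistent heuristic, so that $h(u)\le1+h(v)$ for every edge $(u,v)$. Put
$$
Z_r=\{v:\mathrm{level}(v)+h(v)\le r\}.
$$
Suppose that $h$ is integer-valued and vanishes on goals, and that the optimal solution has length $r$. Then A\* with duplicate detection explores between $|Z_{r-1}|$ and $|Z_r|$ nodes (Pearl, 1984).

**Corollary 15 (A\*).** If $h$ can be evaluated at no query cost, then $|Z_r|$ can be estimated to relative error $\varepsilon$ under the assumptions and within the bounds of Theorem 4.

*Proof.* If $h(v_0)>r$, then $Z_r$ is empty. Otherwise take $A=Z_r\cap B_j$. Declare a link from $u\in A$ to $v$ valid if its length is at most $r-\mathrm{level}(u)-h(v)$. By consistency, a shortest path to a node of $Z_r$ stays in $Z_r$. Hence $U=Z_r\supseteq A$, as in the proof of Theorem 4. ∎

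Goals can be counted in the same way, with no assumption on their placement. In the proof of Theorem 4(a), take $j=\lceil r/2\rceil$ and also require the head of a valid link to be a goal. If $B_r$ contains $G$ goals, Lemma 3 estimates $G$ to within $\pm\varepsilon(G+|B_j|)$, using $O(rb^{r/2}/\varepsilon^2)$ queries and goal checks.

## 10 Summary and Outlook

**Summary.** In reversible graphs, counting the distinct nodes within depth $r$ costs about the square root of the bound given by the local or global branching factor. The exponent is optimal, even for vertex-transitive graphs. The same price buys the expected BFS runtime when level sizes are unimodal. It also buys the expected DFS runtime, and hence the choice between the two, in graded non-narrowing graphs. The saving can be lost without predecessors, and for DFS it can be lost without gradedness.

**Open questions.** Our predictor stores a table of square-root size, while Knuth's stores one path. We do not know how much of the saving survives with memory polynomial in the depth. Corollary 5 is asymptotic for each graph, and we do not know whether $|B_r|^{1/2+o(1)}$ queries suffice uniformly over all Cayley graphs. Finally, shuffling the neighbour lists breaks the construction of Section 8, and randomised DFS may be predictable in more graphs than fixed-order DFS.

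## References

- Amossen, R. R., Campagna, A., and Pagh, R. (2010). Better size estimation for sparse matrix products. *APPROX-RANDOM*.
- Asai, M. (2026). Expected-case behavior of greedy best first search. arXiv:2612.04456.
- Chen, P. C. (1992). Heuristic sampling: a method for predicting the performance of tree searching programs. *SIAM J. Comput.* 21.
- Cohen, E. (1997). Size-estimation framework with applications to transitive closure and reachability. *J. Comput. Syst. Sci.* 55.
- Cook, S. A. (1985). A taxonomy of problems with fast parallel algorithms. *Information and Control* 64.
- Davidoff, G., Sarnak, P., and Valette, A. (2003). *Elementary Number Theory, Group Theory and Ramanujan Graphs*. Cambridge University Press.
- Dimitrov, S., Minchev, M., and Zhuang, Y. (2024). BFS versus DFS for fixed-level targets in ordered trees. arXiv:2404.05664.
- Everitt, T., and Hutter, M. (2015). A topological approach to meta-heuristics: analytical results on the BFS vs. DFS algorithm selection problem. arXiv:1509.02709.
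- Kanade, V., Mallmann-Trenn, F., and Verdugo, V. (2017). How large is your graph? arXiv:1702.03959.
- Karp, R. M., Luby, M., and Madras, N. (1989). Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms* 10.
- Knuth, D. E. (1975). Estimating the efficiency of backtrack programs. *Math. Comp.* 29.
- Korf, R. E., Reid, M., and Edelkamp, S. (2001). Time complexity of iterative-deepening-A\*. *Artificial Intelligence* 129.
- Lelis, L. H. S., Stern, R., and Sturtevant, N. R. (2014). Estimating search tree size with duplicate detection. *SoCS*.
- Lubotzky, A., Phillips, R., and Sarnak, P. (1988). Ramanujan graphs. *Combinatorica* 8.
- Pearl, J. (1984). *Heuristics*. Addison-Wesley.
- Pitt, L. (1987). A note on extending Knuth's tree estimator to directed acyclic graphs. *Inf. Process. Lett.* 24.
- Platnick, D., et al. (2025). Breadth-first search vs. restarting random walks for escaping uninformed heuristic regions. arXiv:2511.09549.
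- Pohl, I. (1971). Bi-directional search. *Machine Intelligence* 6.
- Raskhodnikova, S., Ron, D., Shpilka, A., and Smith, A. (2009). Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.* 39.
- Reif, J. H. (1985). Depth-first search is inherently sequential. *Inf. Process. Lett.* 20.
- Rice, J. R. (1976). The algorithm selection problem. *Advances in Computers* 15.
- Stockmeyer, L. (1985). On approximation algorithms for #P. *SIAM J. Comput.* 14.
- Valiant, G., and Valiant, P. (2011). Estimating the unseen. *STOC*.
- Wu, Y., and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.
- Zahavi, U., Felner, A., Burch, N., and Holte, R. C. (2010). Predicting the performance of IDA\* using conditional distributions. *J. Artif. Intell. Res.* 37.

## Appendix: List of Notation

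| Symbol | Meaning |
|---|---|
| $B_r$, $n_k$ | Nodes on levels $0,\dots,r$; number of nodes on level $k$ |
| $b$, $\beta$ | Bounds on local and global branching |
| $D$, $\bar n$ | Search depth; known bound on the runtime |
| $p_k$, $\lambda_k$ | Goal probability on level $k$; $-\ln(1-p_k)$ |
| $t^{\mathrm{BFS}}$, $t^{\mathrm{DFS}}$ | Expected runtimes |
| $A$, $U$ | Stored table; heads of valid links |
| $M$ | Size of a link system |
| $\Psi$ | $b^{D/2}$ or $\beta^{D/2}e^{O(\sqrt D)}$ |
| $E(\omega)$, $m_k(\omega)$ | Nodes explored by DFS up to word $\omega$; their number on level $k$ |
| $Z_r$ | Nodes with $\mathrm{level}(v)+h(v)\le r$ |
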